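\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\allowdisplaybreaks

\begin{document}
\title{Version Age Region of Equal-Budget Poisson Gossip Networks: Kraft's Inequality and Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a source and $n$ nodes that exchange updates over Poisson links with fixed rates. The source generates versions at rate $\lambda_e$ and transmits at a total rate of at most $\lambda_s$, each node transmits at a total rate of at most $\lambda$, and the topology is unrestricted. We ask which vectors $(\Delta_1,\ldots,\Delta_n)$ of average version ages can be achieved. The answer is the Kraft inequality $\sum_i \exp(-\lambda\Delta_i/\lambda_e)\le \exp(\psi(\lambda_s/\lambda))$, where $\psi$ is the digamma function. This condition is necessary and sufficient up to a common additive shift of the ages. For fixed $\lambda_e$, $\lambda_s$ and $\lambda$, the shift is bounded independently of $n$ and decays exponentially in the smallest age. Consequently, for priority weights $w$ with Shannon entropy $H(w)$, the least weighted version age over all topologies is $\frac{\lambda_e}{\lambda}(H(w)-\psi(\lambda_s/\lambda))$, up to a bounded error that vanishes as the largest weight tends to zero. Our construction uses fully connected clusters that are fed at different depths of a small layered backbone. Next, we apply this result to optimize the network of cluster heads above communities with arbitrary, different topologies. Finally, we determine the region for unequal budgets within a universal constant factor, and show that, with equal budgets, choosing destinations with full knowledge of the network state lowers the weighted age by at most $\frac{\lambda_e}{\lambda}(\ln(1+H(w))+O(1))$.
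\end{abstract}

\section{Introduction}

Age of information measures how stale a monitor's knowledge of a remote process is \cite{Kaul12,YatesSurvey}. When the process changes at discrete instants, a natural variant is the \emph{version age}, the number of changes that the monitor has not yet seen \cite{Yates21,Eryilmaz21}. A single source cannot keep many monitors fresh by itself, so the monitors also forward their stored versions to one another. This is called \emph{gossiping}.

Reference \cite{Yates21} derives a recursion for the average version age in networks of Poisson links, and shows that a fully connected network of $n$ nodes has an age of order $\log n$. Reference \cite{BBU} groups the nodes into clusters that are served by cluster heads. It obtains $O(n^{1/3})$ with ring clusters, $O(n^{1/4})$ when the heads also form a ring, and $O(n^{1/(2h)})$ with $h$ levels of rings. It observes that the ages contributed by successive tiers essentially add up, and it proposes rate optimization for dissimilar clusters as an open direction. Later work treats grids \cite{Grid}, all bounded-degree graphs \cite{MM}, and rings with non-Poisson links \cite{NonPoisson}; see the survey \cite{GossipSurvey}. Another line of work keeps the topology fixed and optimizes the rates or the actions of the source \cite{Ioannidis09,Fair,Hasan26}, or lets the freshest nodes use a pooled gossip rate \cite{ASUMAN}.

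These works evaluate or tune a given architecture. Behind them lies a design question. Suppose that each node has a rate budget and its own freshness requirement, and that we may choose the topology and the link rates. Which requirements can be met simultaneously? We call this set the \emph{version age region}. It plays the role that the capacity region plays for throughput. To our knowledge, it has not been characterized, even up to constant factors.

In this work, we determine the region for equal budgets, with an additive error that vanishes for large ages. Let $\lambda_e$ be the version rate, $\lambda_s$ the budget of the source, and $\lambda$ the budget of each node. Write $\sigma=\lambda_s/\lambda$, and measure ages in units of $\lambda_e/\lambda$. We show that targets $\ell_1,\ldots,\ell_n$ can be met if and only if
\begin{align}\label{kraft_intro}
\sum_{i=1}^n e^{-\ell_i}\le e^{\psi(\sigma)},
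\end{align}
up to a shift of all targets by at most $Ce^{-c\min_i\ell_i}$. Here, $\psi$ is the digamma function, and $C,c>0$ depend only on $\sigma$. Thus, version ages obey the same constraint as the codeword lengths of a prefix code \cite{CT}, and the least weighted age is an entropy. For instance, $\sqrt n$ chosen nodes can have about half the age of the fully connected network, while the age of every other node rises by only $\ln 2+o(1)$.

The analogy with source coding does not supply either half of the proof. For the converse, counting shows only that a version reaches $O(e^t)$ nodes in time $t$. This allows the $k$th freshest node to have age $\ln k+O(1)$, which would make the sum in (\ref{kraft_intro}) as large as $\ln n$. The missing ingredient is that a link with a fixed rate keeps transmitting to a node that already has the version. We show that the total discounted waste of this kind is at most $\sigma$, and that a node with age $\ell$ accounts for at least $e^{-\ell}$ of it.

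For achievability, the obvious design gives each class of nodes its own cluster and a share $\mu$ of the source rate. That cluster waits $1/(\sigma\mu)$ for the source, whereas (\ref{kraft_intro}) permits a penalty of only $\ln(1/\mu)$. An update must therefore be multiplied before it is divided, and with almost no waste. We do this with a layered backbone made of $o(n)$ of the least demanding nodes. Each class forms a fully connected cluster and taps the backbone at a depth proportional to its target. In this sense, hierarchical clustering, with a backbone in place of the cluster heads of \cite{BBU}, is asymptotically optimal among all topologies.

Next, we return to the model of \cite{BBU} and optimize the network of cluster heads for arbitrary dissimilar communities. When both tiers are optimized, the additivity observed in \cite{BBU} becomes the chain rule of entropy. Finally, we treat unequal budgets within a constant factor, and bound what state-aware updating can gain. Table~\ref{table:results} summarizes the results for equal budgets.

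\begin{table}[t]
\small\centering
\begin{tabular}{|l|c|}
\hline
 & weighted version age in units of $\lambda_e/\lambda$ \\ \hline
no gossip, best source rates & $\frac1\sigma\left(\sum_i\sqrt{w_i}\right)^2$ \\ \hline
uniform fully connected network as in \cite{Yates21} & $\ln n+O(1)$ \\ \hline
best network with fixed rates (Theorem~\ref{thm_entropy}) & $H(w)-\psi(\sigma)+O(w_{\max}^{c})$ \\ \hline
any state-aware choice of destinations (Theorem~\ref{thm_aware}) & at least $H(w)-\psi(\sigma)-\ln(1+H(w))-2$ \\ \hline
\end{tabular}
\caption{Weighted version age for priority weights $w$ and fixed $\sigma=\lambda_s/\lambda$.}
\label{table:results}
\end{table}

We use several known tools. The representation of age as a first passage time is from \cite{MM}. The converse starts from the mean-field bound for epidemics, which follows from positive correlations \cite{Harris,Cator,Fibich}. Birth processes are a standard way to analyze spreading on complete graphs \cite{Janson,Yates21}. The new parts are the Kraft inequality, the construction that meets it, and the resulting characterizations.

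The paper proceeds as follows. Section~\ref{sect:model} gives the model. Section~\ref{sect:region} states the main theorems and proves the converse, and Section~\ref{sect:backbone} proves achievability. Section~\ref{sect:comm} treats heterogeneous communities. Section~\ref{sect:ext} treats unequal budgets and state-aware updating, and Section~\ref{sect:conc} discusses limitations and open directions.

\section{System Model and the Age Metric}\label{sect:model}

The source has label $0$, and the nodes form the set $\mathcal N=\{1,\ldots,n\}$. New versions appear at the source as a rate $\lambda_e$ Poisson process. For $i\in\{0\}\cup\mathcal N$ and $j\in\mathcal N\setminus\{i\}$, $i$ sends its stored version to $j$ as a rate $\lambda_{ij}\ge0$ Poisson process, and $j$ keeps the newer of the two versions. All of these processes are independent. A \emph{network} is any choice of rates with
\begin{align}\label{budgets}
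\sum_{j}\lambda_{0j}\le\lambda_s,\qquad \sum_j\lambda_{ij}\le\lambda,\quad i\in\mathcal N.
\end{align}
Links may be one-way, and their rates may differ. The version age $\Delta_i(t)$ is the version number at the source minus the version number at node $i$. The average version age is $\Delta_i=\lim_{t\to\infty}\E[\Delta_i(t)]$, which is infinite if the source cannot reach $i$.

We use the following consequence of \cite[Theorem~1]{Yates21} and \cite[Theorem~2]{MM}.

\begin{lemma}\label{lem_fpp}
Give each link $(i,j)$ with $\lambda_{ij}>0$ an independent exponential delay of rate $\lambda_{ij}$. Let $T_i$ be the least total delay of a directed path from the source to $i$, with $T_0=0$. Then $\Delta_i=\lambda_e\E[T_i]$.
\end{lemma}

We call $i$ \emph{informed} at time $t$ if $T_i\le t$. By memorylessness, the set of informed nodes is a Markov chain, in which an uninformed node $i$ becomes informed at rate $\sum_{j:T_j\le t}\lambda_{ji}$.

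In Sections~\ref{sect:region} and \ref{sect:backbone}, we choose the time unit so that $\lambda=1$. The source budget is then $\sigma=\lambda_s/\lambda$, and the \emph{normalized age} of node $i$ is $a_i=\lambda\Delta_i/\lambda_e=\E[T_i]$. The version age region is
\begin{align}
\mathcal R_n=\{\ell\in[0,\infty)^n:\text{ some network has }a_i\le\ell_i\text{ for all }i\}.
\end{align}
A \emph{weight vector} $w$ has positive entries that sum to one. Its largest entry is $w_{\max}$, and its entropy is $H(w)=\sum_i w_i\ln(1/w_i)$. The letters $C$ and $c$ denote positive constants that depend only on $\sigma$ and may change from line to line.

We compare networks with the pure birth process $Y(t)$ that starts at $0$ and jumps from $k$ to $k+1$ at rate $\sigma+k$. It counts the informed nodes when no transmission is wasted. The variable $Y(t)$ is negative binomial with mean $\sigma(e^t-1)$, and $e^{-t}Y(t)$ converges in distribution to a gamma variable of shape $\sigma$. The mean time for $Y$ to reach $K$ is
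\begin{align}\label{yule}
\int_0^\infty\PP(Y(t)<K)\,dt=\sum_{k=0}^{K-1}\frac1{\sigma+k}=\psi(\sigma+K)-\psi(\sigma).
\end{align}
We recall that $\ln x-\frac1x\le\psi(x)\le\ln x$ for $x>0$, and that $-\psi(1)=\gamma=0.577\ldots$ is Euler's constant.

\section{Version Age Region Under Equal Rate Budgets}\label{sect:region}

In this section, we state our two main results and prove their converse parts.

\begin{theorem}\label{thm_region}
For each $\sigma>0$, there are $C,c>0$ such that the following holds for all $n$ and all $\ell\in[0,\infty)^n$, with $\epsilon=Ce^{-c\min_i\ell_i}$.
\begin{enumerate}
\item[(a)] If $\ell\in\mathcal R_n$, then $\sum_i e^{-\ell_i}\le\min\{\sigma,\,e^{\psi(\sigma)+\epsilon}\}$.
\item[(b)] If $\sum_i e^{-\ell_i}\le e^{\psi(\sigma)}$, then $(\ell_1+\epsilon,\ldots,\ell_n+\epsilon)\in\mathcal R_n$.
\end{enumerate}
\end{theorem}

The error depends only on the smallest target. The number of distinct targets and their spread are unrestricted.

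\begin{theorem}\label{thm_entropy}
For each $\sigma>0$, there are $C,c>0$ such that, for all $n$ and all weight vectors $w$,
\begin{align}
\left|\,\inf\sum_{i=1}^n w_i\Delta_i-\frac{\lambda_e}{\lambda}\big(H(w)-\psi(\sigma)\big)\right|\le\frac{\lambda_e}{\lambda}\,Cw_{\max}^{c},
\end{align}
where the infimum is over all networks that satisfy (\ref{budgets}).
\end{theorem}

\subsection{A Kraft Inequality for Every Network}

We first prove an inequality that has no error term.

\begin{lemma}\label{lem_kraft}
For every $\sigma>0$, every network satisfies $\sum_i e^{-a_i}\le\sigma$.
\end{lemma}

\begin{proof}
Let $q_i(t)=\PP(T_i>t)>0$ and $y_i(t)=-\ln q_i(t)$. The forward equation of the Markov chain gives
\begin{align}
-q_i'(t)=\lambda_{0i}q_i(t)+\sum_{j\in\mathcal N}\lambda_{ji}\PP(T_j\le t<T_i).
\end{align}
The event $\{T_j\le t\}$ is decreasing in the independent link delays, and $\{T_i>t\}$ is increasing. By Harris's inequality \cite{Harris}, the probability of their intersection is at most the product $(1-q_j(t))q_i(t)$. Hence, $y_i'\le\lambda_{0i}+\sum_{j\in\mathcal N}\lambda_{ji}(1-e^{-y_j})$. Put $A=\sum_iy_i$ and $\phi(y)=y-1+e^{-y}\ge0$. Summing over $i$ and using the budgets, we get
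\begin{align}
A'\le\sigma+\sum_j(1-e^{-y_j})=\sigma+A-\sum_j\phi(y_j).
\end{align}
Thus, $(e^{-t}A)'\le e^{-t}(\sigma-\sum_j\phi(y_j))$. Since $A(0)=0$ and $A\ge0$, integration yields
\begin{align}\label{waste}
\sum_{i}\int_0^\infty e^{-t}\phi(y_i(t))\,dt\le\sigma .
\end{align}

Next, we bound the $i$th term from below when $a_i<\infty$. For $\theta>0$ and all $y$,
\begin{align}\label{pointwise}
e^{-t}\phi(y)+\theta e^{-y}=e^{-t}\left(y-1+(1+\theta e^t)e^{-y}\right)\ge e^{-t}\ln(1+\theta e^t),
\end{align}
because the middle expression is minimized at $e^y=1+\theta e^t$. We put $y=y_i(t)$ and integrate, using $\int_0^\infty e^{-y_i(t)}dt=a_i$ on the left and integration by parts on the right. This gives
\begin{align}
\int_0^\infty e^{-t}\phi(y_i(t))\,dt+\theta a_i\ge\ln(1+\theta)+\theta\ln\left(1+\frac1\theta\right).
\end{align}
For $\theta=1/(e^{a_i}-1)$, the last terms on the two sides are equal. The integral is therefore at least $\ln(1+\theta)=-\ln(1-e^{-a_i})\ge e^{-a_i}$, and the lemma follows from (\ref{waste}).
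\end{proof}

If a node receives a Poisson number of copies of an update with mean $y$, then $\phi(y)$ is the mean number of redundant copies. So (\ref{waste}) can be read as a budget on discounted waste. Equality in (\ref{pointwise}) calls for a logistic curve $q_i$, which is the shape produced by a large fully connected cluster. This guides the construction in Section~\ref{sect:backbone}.

\subsection{The Sharp Constant}

Lemma~\ref{lem_kraft} ignores the randomness of the first few transmissions. Accounting for it replaces $\sigma$ by the smaller number $e^{\psi(\sigma)}$.

\begin{lemma}\label{lem_converse}
Every network and every weight vector satisfy $\sum_iw_ia_i\ge H(w)-\psi(\sigma)-Cw_{\max}^{1/3}$.
\end{lemma}

\begin{proof}
We may assume that all $a_i$ are finite. Write $\delta=w_{\max}$. Lemma~\ref{lem_kraft} and the log-sum inequality give $\sum_iw_ia_i\ge H(w)-\ln\sigma$, which suffices if $\delta>1/16$. Otherwise, let $K=\lceil\delta^{-1/2}\rceil$. Then $K\delta\le2\sqrt\delta\le1/2$, and in particular $K<n$.

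Let $\tau$ be the time at which the $K$th node is informed, and let $S$ be the set of informed nodes at that time. With $k$ informed nodes, the chain jumps at rate at most $\sigma+k$. Hence, $\E[\tau]\ge\psi(\sigma+K)-\psi(\sigma)$ by (\ref{yule}).

After time $\tau$, the nodes outside $S$ evolve as a network in which $S$ is merged with the source. The merged source has budget $\sigma+K$. By Lemma~\ref{lem_kraft}, the numbers $b_i=\E[T_i-\tau\mid S]$ satisfy $\sum_{i\notin S}e^{-b_i}\le\sigma+K$. Let $\omega=\sum_{i\notin S}w_i\ge1-K\delta$. The log-sum inequality gives
\begin{align}
\sum_{i\notin S}w_ib_i\ge\sum_{i\notin S}w_i\ln\frac1{w_i}+\omega\ln\frac{\omega}{\sigma+K}\ge H(w)-K\delta\ln\frac1\delta-K\delta-\ln(\sigma+K).
\end{align}
Here, we used $\omega\ln\omega\ge\omega-1$ and the monotonicity of $x\ln(1/x)$ on $(0,1/e]$. Since $\sum_iw_iT_i\ge(1-K\delta)\tau+\sum_{i\notin S}w_i(T_i-\tau)$, and $\psi(\sigma+K)\ge\ln(\sigma+K)-1/K$, we obtain
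\begin{align}
\sum_iw_ia_i\ge H(w)-\psi(\sigma)-\frac1K-K\delta\left(\psi(\sigma+K)-\psi(\sigma)+1+\ln\frac1\delta\right).
\end{align}
The last two terms total at most $C\sqrt\delta\ln(1/\delta)\le C\delta^{1/3}$.
\end{proof}

Lemma~\ref{lem_converse} is the lower bound in Theorem~\ref{thm_entropy}. To prove Theorem~\ref{thm_region}(a), let $\ell\in\mathcal R_n$ and $Z=\sum_ie^{-\ell_i}$. Lemma~\ref{lem_kraft} gives $Z\le\sigma$. If $Z>e^{\psi(\sigma)}$, we take $w_i=e^{-\ell_i}/Z$, so that $w_{\max}\le Ce^{-\min_i\ell_i}$. Then
\begin{align}
H(w)-\ln Z=\sum_iw_i\ell_i\ge\sum_iw_ia_i\ge H(w)-\psi(\sigma)-Cw_{\max}^{1/3},
\end{align}
which is the remaining bound on $Z$.

\section{Version Age in Clustered Networks with a Layered Backbone}\label{sect:backbone}

In this section, we prove the following achievability result.

\begin{theorem}\label{thm_ach}
Let $p_1,\ldots,p_n>0$ satisfy $\sum_ip_i\le1$, and let $\delta=\max_ip_i$. There is a network in which
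\begin{align}\label{ach}
a_i\le\ln\frac1{p_i}-\psi(\sigma)+C\delta^{c},\qquad i\in\mathcal N.
\end{align}
\end{theorem}

Theorem~\ref{thm_region}(b) is the case $p_i=e^{-\ell_i-\psi(\sigma)}$, and the upper bound in Theorem~\ref{thm_entropy} is the case $p=w$. It suffices to prove Theorem~\ref{thm_ach} for $\delta\le\delta_0$, where $\delta_0$ is a small constant that depends only on $\sigma$. Indeed, for $\delta>\delta_0$, we apply that case to $\delta_0p$ and absorb $\ln(1/\delta_0)$ into $C\delta^c$. From now on, $\delta\le\delta_0$.

\subsection{Version Age in a Fully Connected Cluster}

We first bound the age in a cluster by a hitting time of a process that has no saturation.

\begin{lemma}\label{lem_cluster}
Consider $k$ nodes with a link of rate $1/k$ from each to each other. Suppose that each of them is also informed from outside at rate $f(t)/k$, where $f\ge0$ is nondecreasing and not identically zero. Let $\tau_f$ be the time at which a counter reaches $k$, if it starts at $0$ and jumps from $x$ to $x+1$ at rate $x+f(t)$. Then each of the nodes has $\E[T_i]\le\E[\tau_f]$.
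\end{lemma}

\begin{proof}
The number of informed nodes jumps from $x$ to $x+1$ at rate $(1-\frac xk)(x+f(t))$. Using independent unit exponentials $E_0,\ldots,E_{k-1}$, we construct its jump times $s_x$ and the jump times $r_x$ of the counter by $s_0=r_0=0$ and
\begin{align}
\int_{s_x}^{s_{x+1}}\left(1-\frac xk\right)(x+f(t))\,dt=E_x=\int_{r_x}^{r_{x+1}}(x+f(t))\,dt.
\end{align}
By induction, $r_x\le s_x$. Let $d_x=(1-\frac xk)(s_{x+1}-s_x)$. A change of variable and the monotonicity of $f$ give
\begin{align}
E_x=\int_0^{d_x}\left(x+f\Big(s_x+\frac{z}{1-x/k}\Big)\right)dz\ge\int_0^{d_x}(x+f(r_x+z))\,dz,
\end{align}
so $d_x\le r_{x+1}-r_x$. Therefore, $\frac1k\sum_iT_i=\sum_{x=0}^{k-1}d_x\le r_k=\tau_f$. By symmetry, all $T_i$ have the same mean.
\end{proof}

If $n\le1/\delta$, we put all nodes in one such cluster, which the source feeds uniformly. Lemma~\ref{lem_cluster} with $f=\sigma$ and (\ref{yule}) give $a_i\le\ln(\sigma+n)-\psi(\sigma)\le\ln(1/\delta)-\psi(\sigma)+\sigma\delta$, which implies (\ref{ach}). In the rest of this section, $n>1/\delta$. In particular, $n$ is large.

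\subsection{The Clusters and the Backbone}\label{sect:construction}

We set $\beta=1/200$, $\eta=\delta^{\beta/6}$ and $U=\ln(1/\delta)$, and take $\delta_0$ small enough that $\eta\le1/7$. We first tighten the loosest targets by defining $u_i=\min\{\ln(1/p_i),\ln(n/\eta)\}$. Then
\begin{align}
U\le u_i\le2\ln n,\qquad\sum_ie^{-u_i}\le1+\eta,
\end{align}
and it is enough to achieve $a_i\le u_i-\psi(\sigma)+C\delta^c$.

Let $J=\lceil2\beta\ln n\rceil$ and $M=\lceil\sqrt n\rceil$. The $JM\le n/2$ nodes with the largest $u_i$ form the \emph{backbone}. We divide them into layers $B_1,\ldots,B_J$ of $M$ nodes each. For an integer $g\ge0$, let $L_g=U+g\eta$. \emph{Cluster} $g$ consists of the remaining nodes with $L_g\le u_i<L_g+\eta$. We keep only the nonempty clusters, and denote their sizes by $k_g$. There are at most $1+2\eta^{-1}\ln n$ of them.

Cluster $g$ is assigned a share $\mu_g$ and a depth $j_g$,
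\begin{align}\label{share}
\mu_g=\frac1{1+7\eta}\left(k_ge^{-L_g}+\frac{\eta}{(g+1)^2}\right),\qquad j_g=\lceil\beta L_g\rceil .
\end{align}
All depths lie between $j_*=\lceil\beta U\rceil$ and $J$. Since $\sum_gk_ge^{-L_g}\le e^\eta(1+\eta)\le1+3\eta$, we have $\sum_g\mu_g\le\frac{1+5\eta}{1+7\eta}\le1-\eta$. The share that remains in the backbone at depth $j\ge0$ is
\begin{align}
\pi_j=1-\sum_{g:\,j_g<j}\mu_g .
\end{align}
Thus, $\pi_j\ge\eta$ for all $j$, and $\pi_j=1$ for $j\le j_*$. The depths are large compared with the logarithms of the shares, in the sense that
\begin{align}\label{deep}
\frac{2^{-j_*}}{\eta}+\frac{2^{-j_g}}{\mu_g}\le C\eta .
\end{align}
To see this, note that $2^{-\beta U}=\eta^{6\ln2}\le\eta^4$, which bounds the first term. With $x=g\eta$, we have $\mu_g\ge\eta^3/(2(x+1)^2)$. So the second term is at most $2\eta\,2^{-\beta x}(x+1)^2\le C\eta$.

The links are as follows.
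\begin{itemize}
\item The source updates each node of $B_1$ at rate $\sigma/M$.
\item For $j<J$, each node of $B_j$ updates each node of $B_{j+1}$ at rate $\pi_{j+1}/(\pi_jM)$.
\item Each node of $B_{j_g}$ updates each node of cluster $g$ at rate $\mu_g/(\pi_{j_g}k_g)$.
\item Each node of cluster $g$ updates each other node of that cluster at rate $1/k_g$.
\end{itemize}
The budgets hold because $\pi_{j+1}+\sum_{g:j_g=j}\mu_g=\pi_j$. In Section~\ref{sect:finite}, we add weak links that keep the backbone nodes themselves fresh.

Let $V_j(t)$ be the number of informed nodes in $B_j$. The clusters do not affect the backbone. We may therefore condition on the backbone and apply Lemma~\ref{lem_cluster} with $f(t)=\mu_gV_{j_g}(t)/\pi_{j_g}$. Writing $\tau_g$ for the resulting hitting time, we get
\begin{align}\label{to_tau}
a_i\le\E[\tau_g]\qquad\text{for every node $i$ of cluster $g$.}
\end{align}

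\subsection{Version Age with an Idealized Backbone}

Next, we analyze a backbone in which every transmission reaches a new node. We realize $Y(t)$ as a population. The source gives birth at rate $\sigma$ to individuals of generation $1$, and each individual gives birth at rate $1$ to individuals of the next generation. A \emph{family} is an individual of generation $1$ together with its descendants.

We assign types along the genealogy, independently of the birth times. Generation $1$ has backbone type. Each child of a backbone individual of generation $j$ independently has backbone type with probability $\pi_{j+1}/\pi_j$, and has type $g$ with probability $\mu_g/\pi_j$ for each $g$ with $j_g=j$. Children of type $g$ individuals have type $g$. Let $X_g(t)$ count the type $g$ individuals, and let $\hat\tau_g$ be the time at which $X_g$ reaches $k_g$. Then $X_g$ is the counter that defines $\tau_g$, with $V_{j_g}$ replaced by the number of backbone individuals of generation $j_g$.

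\begin{lemma}\label{lem_ideal}
For every cluster $g$,
\begin{align}
\PP(\hat\tau_g>L_g+x)&\le Ce^{-cx},\qquad x\ge0,\label{tail}\\
\E[\hat\tau_g]&\le L_g-\psi(\sigma)+C\eta^{c}.\label{mean}
\end{align}
\end{lemma}

\begin{proof}
We drop the subscript $g$ from $X,\hat\tau,L,\mu,j$ and $k$. By (\ref{share}), $k\le(1+7\eta)\mu e^L\le2\mu e^L$.

\emph{Step 1: the cluster receives its share of the population.} We claim that
\begin{align}\label{share_conc}
\E\left|Y(t)-X(t)/\mu\right|\le C\eta^{1/2}e^t,\qquad t\ge L/2.
\end{align}
Condition on the genealogy at time $t$, and let $Y_>(t)$ count the individuals of generations above $j$. Each of them has type $g$ with probability $\mu$, and no other individual has type $g$. Take an ordered pair of them, possibly equal. Let $r$ be the last generation in which they have a common ancestor, where an individual is its own ancestor and $r=0$ for different families. If $r\le j$, both have type $g$ with probability $\pi_r(\mu/\pi_r)^2$. If $r>j$, this probability is $\mu$. Hence, the covariance of their two type indicators is zero for $r\le j_*$, at most $\mu^2/\eta$ for $j_*<r\le j$, and at most $\mu$ for $r>j$.

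Individuals of generation $r\ge1$ are born at time $s$ with intensity $\sigma s^{r-1}/(r-1)!$. At time $t$, the number of descendants of such an individual, including itself, is geometric with second moment at most $2e^{2(t-s)}$. So the mean number of ordered pairs with a common ancestor in generation $r$ is at most
\begin{align}
\int_0^\infty\frac{\sigma s^{r-1}}{(r-1)!}\,2e^{2(t-s)}\,ds=2\sigma\,2^{-r}e^{2t}.
\end{align}
Using this for $r=j_*+1$ and $r=j+1$, and then (\ref{deep}), we get
\begin{align}\label{second}
\E\left[(X(t)/\mu-Y_>(t))^2\right]\le\sigma e^{2t}\left(\frac{2^{-j_*}}\eta+\frac{2^{-j}}\mu\right)\le C\eta e^{2t}.
\end{align}
Moreover, for $t\ge L/2$,
\begin{align}\label{early}
\E[Y(t)-Y_>(t)]=\sigma\sum_{r=1}^j\frac{t^r}{r!}\le\sigma2^je^{t/2}\le2\sigma e^{-L/5}e^t\le2\sigma\eta e^t,
\end{align}
since $j\le\beta L+1$ and $e^{-L}\le\delta$. Together, (\ref{second}) and (\ref{early}) prove (\ref{share_conc}).

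\emph{Step 2: the tail.} The limit of $e^{-t}Y(t)$ is positive almost surely. So there is a constant $D\ge0$ with $\PP(Y(L+D)<8e^L)\le1/8$ for all large $L$. By (\ref{share_conc}) and Markov's inequality, for small $\delta_0$,
\begin{align}
\PP\left(X(L+D)<4\mu e^L\right)\le\tfrac18+C\eta^{1/2}e^D\le\tfrac14 .
\end{align}
The families founded after time $D'$ contribute at most $\mu\sigma e^{L+D-D'}$ to $\E[X(L+D)]$. For a large enough constant $D'$, their contribution exceeds $2\mu e^L$ with probability at most $1/4$. Thus, with probability at least $1/2$, the families founded in $(0,D']$ alone contain at least $2\mu e^L\ge k$ individuals of type $g$ at time $L+D$. The families founded in the intervals $(rD',(r+1)D']$, $r=0,1,\ldots$, are independent time-shifted copies of these. Hence, $\PP(\hat\tau>L+D+rD')\le2^{-r-1}$, which proves (\ref{tail}).

\emph{Step 3: the mean.} Let $K=\lceil(1+7\eta+\eta^{1/4})e^L\rceil$. If $Y(t)\ge K$ and $X(t)<k$, then $Y(t)-X(t)/\mu\ge\eta^{1/4}e^L$. For $t\ge L/2$, this event has probability at most $C\eta^{1/4}e^{t-L}$ by (\ref{share_conc}). For $t<L/2$, we use $\PP(Y(t)\ge K)\le\sigma e^{t-L}$. Beyond $L+x$, where $x=\frac18\ln(1/\eta)$, we use (\ref{tail}). Altogether,
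\begin{align}
\E[\hat\tau]=\int_0^\infty\PP(X(t)<k)\,dt&\le\int_0^\infty\PP(Y(t)<K)\,dt+\sigma e^{-L/2}+C\eta^{1/4}e^x+Ce^{-cx}\nonumber\\
&\le\psi(\sigma+K)-\psi(\sigma)+C\eta^c .
\end{align}
Finally, $\psi(\sigma+K)\le\ln(\sigma+K)\le L+C\eta^{1/4}$, which gives (\ref{mean}).
\end{proof}

\subsection{Version Age with the Finite Backbone}\label{sect:finite}

The layers are wide enough for the idealization to be accurate over the times that matter.

\begin{lemma}\label{lem_finite}
For every cluster $g$, we have $\E[\tau_g]\le\E[\hat\tau_g]+Cn^{-c}$.
\end{lemma}

\begin{proof}
Label each backbone individual of generation $j\le J$ with an independent uniform node of $B_j$. Until two individuals receive the same label, their births reproduce the spread in the real backbone. We can therefore couple the two counters so that they agree until such a collision.

Let $t_*=3\ln n$, and let $Q$ count the individuals of generations at most $J$ at time $t_*$. Since $2\beta\ln60<1/20$,
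\begin{align}
\E[Q]=\sigma\sum_{r=1}^J\frac{t_*^r}{r!}\le\sigma\,60^Je^{t_*/60}\le60\sigma n^{1/10}.
\end{align}
A collision by time $t_*$ thus has probability at most $\PP(Q>n^{1/5})+n^{2/5}/M\le Cn^{-1/10}$. With (\ref{tail}) and $L_g\le2\ln n$, this yields
\begin{align}\label{trunc}
\E[\min\{\tau_g,t_*\}]\le\E[\hat\tau_g]+Ct_*n^{-1/10},\qquad\PP(\tau_g>t_*)\le Cn^{-c}.
\end{align}

The counts $V_1,\ldots,V_J$ and the real counter form a Markov chain. Each coordinate moves up in unit steps, at a rate that is nondecreasing in the other coordinates. From any state, the chain can hence be coupled to stay above a copy started at zero. It follows that $\PP(\tau_g>rt_*+s)\le\PP(\tau_g>t_*)^r\,\PP(\tau_g>s)$. Integrating over $s\in[0,t_*]$ and summing over $r\ge0$, we get
\begin{align}
\E[\tau_g]\le\frac{\E[\min\{\tau_g,t_*\}]}{1-\PP(\tau_g>t_*)}.
\end{align}
The numerator is at most $3\ln n$, so the lemma follows from (\ref{trunc}).
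\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_ach}]
Recall that $n>1/\delta$. By (\ref{to_tau}) and Lemmas~\ref{lem_ideal} and \ref{lem_finite}, every node outside the backbone satisfies
\begin{align}\label{goal}
a_i\le u_i-\psi(\sigma)+C\delta^c.
\end{align}
It remains to serve the backbone. Let $v$ be a node of a largest cluster, and let $k$ be the size of that cluster. The bound on the number of clusters gives $k\ge cn^{1-\beta/6}/\ln n$. Every link into $v$ comes from a node and has rate at most $1/k$. We give each backbone node $b$ a copy of these links. That is, for every $i\ne b$, we add an independent link of rate $\lambda_{iv}$ from $i$ to $b$. A parallel link is equivalent to an increase in rate, and adding links does not increase any age.

Let $T_i'$ be the passage times in the original network with $v$ deleted. In the original network, $T_v=\min_i(T_i'+\xi_i)$, where the delays $\xi_i$ of the links into $v$ are independent of the $T_i'$. In the new network, $T_b$ is at most the same expression with independent copies of the $\xi_i$. The term $i=b$, if present, needs no link because $T_b\le T_b'$. Hence, $a_b$ is at most the original $a_v$. Since $u_b\ge u_v$, node $b$ also satisfies (\ref{goal}).

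The added links raise the total rate of a node by at most $JM/k\le n^{-1/3}$. Dividing all rates by $1+n^{-1/3}$ restores the budgets and multiplies all ages by this factor. The ages are at most $2\ln n+C$, so they rise by at most $Cn^{-1/3}\ln n\le C\delta^c$.
\end{proof}

This completes the proofs of Theorems~\ref{thm_region} and \ref{thm_entropy}.

\section{Version Age with Ranked Nodes and Heterogeneous Communities}\label{sect:comm}

\subsection{Version Age with Ranked Nodes}

Suppose that the nodes are ranked by importance. If only the first $k$ nodes mattered, they could all have normalized age $\ln k+O(1)$. We can now say precisely what it costs to serve every $k$ with one network.

\begin{corollary}
For fixed $\sigma$, the infimum of all $r$ such that some network has $a_k\le\ln k+r$ for $k=1,\ldots,n$ is $\ln\ln n-\psi(\sigma)+o(1)$ as $n\to\infty$.
\end{corollary}

\begin{proof}
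For $\ell_k=\ln k+r$, we have $\sum_ke^{-\ell_k}=e^{-r}(\ln n+O(1))$ and $\min_k\ell_k=r$. Lemma~\ref{lem_kraft} forces $r\ge\ln\ln n-O(1)$. Hence, the error $\epsilon$ in both parts of Theorem~\ref{thm_region} tends to zero.
\end{proof}

\subsection{Version Age with Heterogeneous Communities}

We now take the model of \cite{BBU} with dissimilar clusters. Community $g$ has a dedicated head. Its nodes receive updates only from this head and from each other, through an arbitrary topology in which the head can reach all of them. Heads receive updates only from the source and from other heads. As in \cite{BBU}, a head has budget $\lambda_{ca}$ toward the other heads and budget $\lambda_{cb}$ toward its community. Let $w$ be a weight vector on the end nodes, and let $W_g$ be the total weight of community $g$.

Every path to a node $i$ of community $g$ passes through the head of $g$. So $T_i$ is the passage time of the head plus the least delay $D_i$ from the head to $i$. By Lemma~\ref{lem_fpp}, the additivity observed in \cite{BBU} is exact:
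\begin{align}\label{additive}
\sum_iw_i\Delta_i=\sum_gW_g\Delta_{\mathrm{head}(g)}+\Gamma,\qquad\Gamma=\lambda_e\sum_iw_i\E[D_i],
\end{align}
where $\Gamma$ depends only on the links within and into the communities.

If the heads do not gossip, then the head of $g$ has age $\lambda_e/\lambda_{0g}$. By the Cauchy--Schwarz inequality, the best source rates are proportional to $\sqrt{W_g}$, whatever the community topologies, and (\ref{additive}) becomes $\frac{\lambda_e}{\lambda_s}(\sum_g\sqrt{W_g})^2+\Gamma$. This is the classical square-root rule \cite{Ammar}. For gossiping heads, we have the following result.

\begin{corollary}\label{cor_heads}
Fix $\lambda_s,\lambda_{ca},\lambda_{cb},\lambda>0$. As $\max_gW_g\to0$, the infimum of (\ref{additive}) over all source rates and all networks among the heads is
\begin{align}\label{heads1}
\frac{\lambda_e}{\lambda_{ca}}\left(H(W)-\psi\Big(\frac{\lambda_s}{\lambda_{ca}}\Big)+o(1)\right)+\Gamma .
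\end{align}
Suppose in addition that $\lambda_{ca}=\lambda$, that the links within and into the communities are also optimized, and that $\max_g\max_{i\in g}w_i/W_g\to0$. Then the infimum is
\begin{align}\label{heads2}
\frac{\lambda_e}{\lambda}\left(H(w)-\psi\Big(\frac{\lambda_s}{\lambda}\Big)-\psi\Big(\frac{\lambda_{cb}}{\lambda}\Big)+o(1)\right).
\end{align}
\end{corollary}

\begin{proof}
Applying Theorem~\ref{thm_entropy} to the heads gives (\ref{heads1}). For (\ref{heads2}), we also apply it to each community, with the head as a source of budget $\lambda_{cb}$ and with weights $w^{(g)}_i=w_i/W_g$. We then use the chain rule $H(w)=H(W)+\sum_gW_gH(w^{(g)})$.
\end{proof}

The partition into communities does not appear in the main terms of (\ref{heads2}). The cluster size is the main design parameter for the ring and disconnected topologies in \cite{BBU}. Under the conditions of (\ref{heads2}), it has no asymptotic effect. For $\lambda_{cb}=\lambda$, confining gossip to communities with one head each adds only $(\gamma+o(1))\lambda_e/\lambda$ to the optimum in Theorem~\ref{thm_entropy}.

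\section{Version Age with Unequal Budgets and State-Aware Updating}\label{sect:ext}

\subsection{Version Age Region Under Unequal Rate Budgets}

Let the nodes have arbitrary budgets $b_1\ge\cdots\ge b_n\ge0$ in place of $\lambda$. This covers both fast cluster heads and nodes that never transmit. We do not normalize time here. For $0\le k\le n$, define
\begin{align}
R_k=\lambda_s+\sum_{i=1}^kb_i,\qquad t_k=\sum_{i=0}^{k-1}\frac1{R_i}.
\end{align}
Let $t_{n+1}=\infty$, and let $R(t)=R_k$ for $t_k\le t<t_{k+1}$. This is the rate available at time $t$ in an idealized fastest-node-first broadcast, a standard benchmark for heterogeneous networks \cite{Khuller}. We call $\ell\in(0,\infty)^n$ \emph{admissible} if
\begin{align}\label{admissible}
\sum_{i:\,\ell_i\le t}\frac1{\ell_i}\le R(t)\qquad\text{for all }t>0.
\end{align}

\begin{theorem}\label{thm_unequal}
For arbitrary budgets, if some network has $\Delta_i\le\lambda_e\ell_i<\infty$ for all $i$, then $20\ell$ is admissible. Conversely, if $\ell$ is admissible, then some network has $\Delta_i\le12\lambda_e\ell_i$ for all $i$.
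\end{theorem}

\begin{proof}
For the first claim, fix $t$ and choose $k$ with $t_k\le20t<t_{k+1}$. Let $\tau$ be the time at which the $(k+1)$th node is informed, with $\tau=\infty$ if $k=n$. For $k<n$, $\tau$ stochastically dominates a sum of independent exponentials with rates $R_0,\ldots,R_k$. Therefore,
\begin{align}
\PP(\tau\le2t)\le e\,\E\big[e^{-\tau/(2t)}\big]\le e\prod_{i=0}^k\Big(1+\frac1{2tR_i}\Big)^{-1}\le\frac{e}{1+t_{k+1}/(2t)}\le\frac e{11}<\frac14 .
\end{align}
Let $h_i$ be the total rate into $i$ from the source and the first $k$ informed nodes, so that $\sum_ih_i\le R_k$. If $\ell_i\le t$, Markov's inequality gives $\PP(T_i\le\min\{2\ell_i,\tau\})\ge\frac12-\frac14$. Before $\tau$, node $i$ is informed at rate at most $h_i$, so this probability is also at most $2\ell_i\E[h_i]$. Summing over $i$ gives $\sum_{i:\ell_i\le t}1/\ell_i\le8R(20t)$. Hence, $20\ell$ is admissible.

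For the second claim, we use a one-step bound. If $i$ is reachable, then the rate at which it is informed, integrated up to $T_i$, has mean one. That is, $\sum_j\lambda_{ji}\E[(T_i-T_j)^+]=1$. So if $i$ receives a total rate $\rho>0$ from transmitters with $\E[T_j]\le x$, then
\begin{align}\label{onestep}
\E[T_i]\le x+1/\rho .
\end{align}

Let $k_0=0$, and let $k_{r+1}$ be the least $k$ with $R_k\ge2R_{k_r}$, for as long as one exists. Block $0$ is the source, and block $r\ge1$ consists of the nodes $k_{r-1}+1,\ldots,k_r$. Block $r$ has a total budget of at least $R_{k_r}/2$. Each of its members spreads half of its budget evenly over block $r+1$, if that block exists. With $s=k_{r+1}-k_r$, each node of block $r+1$ then receives a rate of at least $R_{k_r}/(4s)$. On the other hand, $t_{k_{r+1}}-t_{k_r}\ge s/(2R_{k_r})$. By (\ref{onestep}) and induction, $\E[T_i]\le8t_{k_r}$ in block $r$.

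For each $t$, the blocks with $t_{k_r}\le t$ have a total budget of at least $R(t)/2$, of which at least $R(t)/4$ is unspent. We go through the nodes in increasing order of $\ell_i$. If $i$ lies in a block with $t_{k_r}\le\ell_i$, it already has $\E[T_i]\le8\ell_i$. Otherwise, we give it a total rate of $1/(4\ell_i)$ from the unspent budgets of these blocks. The available blocks only grow with $\ell_i$, so (\ref{admissible}) guarantees that enough budget remains. By (\ref{onestep}), $\E[T_i]\le8\ell_i+4\ell_i$.
\end{proof}

\subsection{Version Age Under State-Aware Updating}

Finally, we return to equal budgets and drop the requirement of fixed link rates. The source and the nodes transmit at the points of independent Poisson processes of rates $\lambda_s$ and $\lambda$, which are also independent of the version process. Each transmission goes to one node, chosen with knowledge of the entire past.

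\begin{theorem}\label{thm_aware}
For every such policy and every weight vector $w$,
\begin{align}
\liminf_{t\to\infty}\sum_iw_i\E[\Delta_i(t)]\ge\frac{\lambda_e}{\lambda}\Big(H(w)-\psi(\sigma)-\ln(1+H(w))-2\Big).
\end{align}
\end{theorem}

\begin{proof}
We take $\lambda=1$, order the weights decreasingly, and condition on the version process. Consider a version generated at time $s$. The number of nodes that hold it or a newer version grows from $k$ at rate at most $\sigma+k$. At time $t$, this number is thus stochastically dominated by $Y(t-s)$, and the nodes that lack the version have mean total weight at least $\sum_kw_k\PP(Y(t-s)<k)$. We sum over the versions generated in $[0,t]$, take expectations, and let $t\to\infty$. By (\ref{yule}), the limit inferior is at least
\begin{align}
\lambda_e\sum_kw_k\big(\psi(\sigma+k)-\psi(\sigma)\big)\ge\lambda_e\big(\Lambda-1-\psi(\sigma)\big),\qquad\Lambda=\sum_kw_k\ln k .
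\end{align}
The rest is the standard bound for one-to-one codes \cite{AO}. For $z>0$, we have $\sum_kk^{-1-z}\le1+1/z$, so the log-sum inequality gives $H(w)\le(1+z)\Lambda+\ln(1+1/z)$. Also, $\Lambda\le H(w)$ because $w_k\le1/k$. Taking $z=1/H(w)$ gives $\Lambda\ge H(w)-1-\ln(1+H(w))$, and this is trivial if $H(w)=0$.
\end{proof}

Together with Theorem~\ref{thm_entropy}, this shows that the fixed network of Section~\ref{sect:backbone} is optimal to first order as $H(w)\to\infty$, even among policies that observe all ages.

\section{Discussion \& Conclusion}\label{sect:conc}

We characterized the version ages that Poisson gossip can deliver when all nodes have the same budget and the topology is free. For a fixed ratio $\lambda_s/\lambda$, the region is described by a single Kraft inequality, up to a shift that is bounded and vanishes as the smallest age grows. The least weighted age is the entropy of the weights plus a digamma term that accounts for the source, with a corresponding error. Fully connected clusters attached to a layered backbone attain these limits. We also optimized the tier of cluster heads for heterogeneous communities. The same results hold for the classical average age of information after setting $\lambda_e=1$, since that age equals $\E[T_i]$ \cite{MM}.

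Our results have three main limitations. First, we did not optimize $C$ and $c$, and the value of $c$ that the proof gives is very small. The construction is therefore not a tuned design for moderate $n$. Second, we constrained the rates but not the number of links, and the clusters are dense. Third, for unequal budgets we located the region only within a constant factor.

As future directions, one may look for an additive characterization under unequal budgets, or for the region when links are confined to a given graph. It also remains open how much of the $\ln(1+H(w))$ term in Theorem~\ref{thm_aware} a state-aware policy can actually gain.

\end{document}
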